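# CARRY-PPR: A Short Proof of the Average-Case Bound for Personalized PageRank Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lofgren, Banerjee, Goel and Seshadhri showed that a Personalized PageRank value $\pi_s(t)>\delta$ in a directed graph of average degree $d$ can be estimated in time $\tilde O(\sqrt{d/\delta})$, averaged over targets $t$. Here the teleport probability, relative error and failure probability are constants. We give a short, self-contained proof of their theorem, including its dependence on all three parameters. The reverse phase is a breadth-first search that passes on only whole units, and the forward walks sample the fractions left behind. One identity gives termination, running time, unbiasedness and the sample size. The resulting bound matches that of the later Bidirectional-PPR algorithm.

For constant parameters we also give a second proof, which uses no push procedure and no reverse threshold. It rests on a variance calculation for a branching process.

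## 1 Introduction

Personalized PageRank (PPR) [11] scores a node $t$, from the viewpoint of a node $s$, by the probability $\pi_s(t)$ that a random walk from $s$ ends at $t$. The walk stops with probability $\alpha$ before each step. On a large graph one wants a single score without computing the others:

> *How quickly can $\pi_s(t)$ be approximated within relative error $c$, if only values above a threshold $\delta$ matter?*

Direct sampling needs on the order of $1/\delta$ walks. The main theorem of Lofgren, Banerjee, Goel and Seshadhri [9, Appendix A, Corollary 2] is that a bidirectional algorithm, the provable version of FAST-PPR, succeeds with probability $1-p_{fail}$ in average time

$$
O\left(\frac{1}{\alpha c^2}\sqrt{\frac d\delta}\,\sqrt{\ell\,\log(1/p_{fail})}\right),
\qquad \ell=\frac{\log(1/\delta)}{\log(1/(1-\alpha))}.
$$

As usual, the logarithmic factors $\ell$ and $\log(1/p_{fail})$ are read as at least 1. The same paper proves a separate lower bound, which we do not revisit.

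### 1.1 Our Contributions

We prove the following statement, in the unit-cost adjacency-list model of Section 2. It implies the theorem of [9], with a factor $\sqrt\ell/c$ to spare.

**Theorem 1.** *Let $G$ be a directed graph of average degree $d$ in which every node has an out-neighbor, and let $\alpha,\delta,c,p_{fail}\in(0,1)$. Given these parameters and $d$, and with no preprocessing, one can compute for any nodes $s,t$ an estimate satisfying*

$$
|\widehat\pi_s(t)-\pi_s(t)|<c\,\max\{\pi_s(t),\delta\}
$$

*with probability at least $1-p_{fail}$. For every $s$, the expected running time averaged over all targets $t$ is $O(T)$, where*

$$
T=\frac1{\alpha c}\sqrt{\frac{d\,\ln(2/p_{fail})}{\delta}} .
$$

This running time was first obtained by Lofgren, Banerjee and Goel [8]. What we add are the proofs.

- **A short proof at full strength.** Proposition 1 and Section 3 derive Theorem 1 from the definition of PPR. They import no lemma about PageRank, and they include the tail bound.
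- **A proof without pushes.** For constant $\alpha$, $c$ and $p_{fail}$, Section 4.2 obtains average time $O(\sqrt{d/\delta})$ from independent samples in both directions. It is not needed for Theorem 1.

## 2 Preliminaries

Let $G=(V,E)$ have $n$ nodes and $m$ edges. Every node has an out-neighbor, so $d=m/n\ge1$. We write $\mathcal N^{in}(v)$ for the set of in-neighbors of $v$, $d^{in}(v)$ and $d^{out}(v)$ for its degrees, and $\mathbf e_v$ for its indicator vector. The walk matrix has $W(u,v)=1/d^{out}(u)$ for $(u,v)\in E$, and is zero elsewhere.

We charge unit time for reading a degree or an in- or out-neighbor, for an arithmetic operation or random choice, and for accessing an entry of a sparse vector.

The endpoint of the walk from $s$ has distribution $\pi_s^T=\alpha\sum_{i\ge0}(1-\alpha)^i\,\mathbf e_s^TW^i$. Hence

$$
\pi_s^T=\alpha\,\mathbf e_s^T+(1-\alpha)\,\pi_s^TW. \tag{1}
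$$

Simulating the walk gives a sample from $\pi_s$ in expected time $O(1/\alpha)$.

### 2.1 Existing Approaches

FAST-PPR [9] splits a walk where it first meets a frontier around the target. The PPR values on that frontier are known only roughly. The rigorous version therefore uses reweighted walks that avoid a set around the target, and must control several sources of bias.

The simplest earlier proof we know is that of Bidirectional-PPR [8]; see [3, Section 3.1] for a compact recent account. It runs the reverse push procedure of Andersen et al. [1] until all residuals are at most $r_{\max}$, and then averages the residuals at the endpoints of forward walks. The optimality results in [4, 14] also build on this method.

Our estimator has the same form as that of [8], and one step of our search can be viewed as a push of fixed size. Section 3 is thus a simplification of their method, in the following respects.

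| Step | Bidirectional-PPR [8] | Section 3 |
|---|---|---|
| Small residuals | Find and push nodes above $r_{\max}$ | Residuals are fractional parts |
| Unbiasedness | A global invariant, shown to survive each push [1] | Equation (1) times an arbitrary vector |
| Reverse work | Pushes are charged to the growth of an estimate [1, 10] | That vector is itself the count of steps |
| Accuracy | Two tail bounds, three cases, and the hypothesis $r_{\max}>2e\delta/(\alpha c)$ | One tail bound, with no cases or extra hypothesis |

The last saving could also be applied to the algorithm of [8].

The ingredients have precedents. Up to scaling, Proposition 1 is the reformulation of the push invariant that Zhang, Lofgren and Goel [15, Lemma 4] use to handle edge updates. Correcting an approximate solution by sampling its residual goes back at least to Halton [7]. Sarlós et al. [12] round PPR iterates down to keep them sparse, and moving only whole units is the idea of Engel's probabilistic abacus [5].

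### 2.2 Intuition for the Proof

Deposit $K$ units at $t$. Whenever a node receives an amount, let each of its in-neighbors $u$ receive $(1-\alpha)/d^{out}(u)$ times that amount. Then $s$ receives $K\pi_s(t)/\alpha$ in total, but the process may touch the whole graph.

Now let nodes pass on whole units only. A node $v$ acts at most $K\pi_v(t)/\alpha$ times, which sums to $K/\alpha$ over all targets together. A node $u$ that keeps back a fraction $r(u)$ deprives $s$ of $r(u)\pi_s(u)/\alpha$. Up to the factor $1/\alpha$, the total loss is an average under $\pi_s$ of numbers in $[0,1)$, so forward walks can estimate it.

### 2.3 A Bidirectional Identity

Fix a target $t$ and a real number $K>0$. Define the *residual* of any vector $x\in\mathbb R^V$ by

$$
r=K\mathbf e_t+(1-\alpha)Wx-x. \tag{2}
$$

**Proposition 1.** *For every vector $x$ and every node $s$,*

$$
K\pi_s(t)=\alpha\,x(s)+\pi_s^Tr. \tag{3}
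$$

*Proof.* Multiply (2) by $\pi_s^T$. By (1), $\pi_s^T\big(x-(1-\alpha)Wx\big)=\alpha\,x(s)$. ∎

Let $U_1,\dots,U_N$ be independent samples from $\pi_s$. Whichever $x$ we have chosen,

$$
\widehat\pi_s(t)=\frac1K\Big(\alpha\,x(s)+\frac1N\sum_{j=1}^N r(U_j)\Big) \tag{4}
$$

has mean $\pi_s(t)$. It remains to find cheaply an $x\ge0$ whose residual has entries in $[0,1)$.

## 3 The CARRY-PPR Algorithm

- **Inputs:** the graph, $\alpha$, nodes $s$ and $t$, a real $K>0$ and an integer $N\ge1$.
- **Output:** the estimate (4).

**Algorithm 1: CARRY-PPR**

```
1  x ← 0;  f ← (K − ⌊K⌋)·e_t;  Q ← a queue holding ⌊K⌋ copies of t
2  while Q is not empty:
3      remove a node v from Q;  x(v) ← x(v) + 1
4      for each in-neighbor u of v:
5          f(u) ← f(u) + (1 − α)/d_out(u)
6          if f(u) ≥ 1:  f(u) ← f(u) − 1 and add a copy of u to Q
7  draw U_1, …, U_N independently from π_s
8  return ( α·x(s) + (f(U_1) + … + f(U_N))/N ) / K
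```

Regard line 1 as a deposit of $K$ at $t$, and line 5 as a deposit of less than one unit at $u$. Each whole unit accumulated at a node puts one copy of that node in $Q$, and $f$ keeps the fraction.

Between iterations of the while loop, the deposits total $K\mathbf e_t+(1-\alpha)Wx$, and $x$ counts the copies removed from $Q$. So the residual of $x$ is

$$
r(u)=f(u)+(\text{number of copies of $u$ in $Q$}). \tag{5}
$$

In particular $r\ge0$. Once $Q$ is empty, $r=f\in[0,1)^V$ and line 8 returns (4).

### 3.1 Running-time of CARRY-PPR

**Theorem 2.** *For every $s$, the expected running time of CARRY-PPR, averaged over $t$, is $O((Kd+N)/\alpha)$.*

*Proof.* Since $r\ge0$, identity (3) with source $v$ gives $x(v)\le K\pi_v(t)/\alpha$ after every iteration. But $x(v)$ is the number of iterations spent on $v$, so the loop terminates. Each of these iterations costs $O(1+d^{in}(v))$. The average cost of the loop is therefore at most a constant times

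$$
\frac1n\sum_{v}\big(1+d^{in}(v)\big)\sum_t\frac{K\pi_v(t)}{\alpha}=\frac{K(1+d)}{\alpha}.
$$

This also pays for the copies created in line 1. The walks take expected time $O(N/\alpha)$. ∎

### 3.2 Accuracy of CARRY-PPR

**Theorem 3.** *For all $s,t$ and all $c,\delta\in(0,1)$, the output of CARRY-PPR satisfies*

$$
\mathbb P\Big[\,|\widehat\pi_s(t)-\pi_s(t)|\ge c\max\{\pi_s(t),\delta\}\Big]\le 2e^{-c^2KN\delta/4}.
$$

*Proof.* Put $S=\sum_j r(U_j)$ and $M=KN\max\{\pi_s(t),\delta\}$. By (3) and $x(s)\ge0$,

$$
\widehat\pi_s(t)-\pi_s(t)=\frac{S-\mathbb ES}{KN}
\qquad\text{and}\qquad \mathbb ES\le M .
$$

The rest is the usual Chernoff argument. For $|\lambda|\le1$ and $\xi\in[0,1]$,

$$
e^{\lambda\xi}\le1+\lambda\xi+\lambda^2\xi^2\le1+(\lambda+\lambda^2)\xi .
$$

The terms of $S$ are independent and lie in $[0,1]$, so $\mathbb E\,e^{\lambda(S-\mathbb ES)}\le e^{\lambda^2\mathbb ES}\le e^{\lambda^2M}$. Markov's inequality with $\lambda=\pm c/2$ gives $\mathbb P[\,|S-\mathbb ES|\ge cM\,]\le2e^{-c^2M/4}$. Finally, $M\ge KN\delta$. ∎

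*Proof of Theorem 1.* Set

$$
\Lambda=\frac{4\ln(2/p_{fail})}{c^2\delta},\qquad K=\sqrt{\Lambda/d},\qquad N=\big\lceil\sqrt{\Lambda d}\,\big\rceil .
$$

Then $KN\ge\Lambda$, so Theorem 3 bounds the failure probability by $p_{fail}$. Since $\Lambda d\ge1$, Theorem 2 bounds the average time by $O(\sqrt{\Lambda d}/\alpha)=O(T)$. ∎

## 4 Further Variants of CARRY-PPR

### 4.1 Stored Oracles and Preference Vectors

The guarantees with precomputation in [9] follow at once.

**Corollary 1.** *In the setting of Theorem 1, after preprocessing in expected time $O(nT)$ and space $O(nT)$, every query $(s,t)$ takes worst-case time $O(T)$. The accuracy guarantee holds for each fixed pair. For constant $\alpha,c,p_{fail}$, one can instead have query time $O(1/\sqrt\delta)$ with space $O(m/\sqrt\delta)$.*

*Proof.* Store the sparse vectors $x$ and $f$ for every target, and $N$ walk endpoints for every source. By the proof of Theorem 2, this takes $O((Km+Nn)/\alpha)$ space and expected time. A query evaluates line 8 with $O(N)$ lookups. For the first claim take $K$ and $N$ as above, and for the second take $K=N=\lceil\sqrt\Lambda\,\rceil$. ∎

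The source may also be a distribution $\sigma$ that can be sampled and evaluated in unit time. Averaging (3) over $s\sim\sigma$ replaces $x(s)$ by $\sigma^Tx$, which is a sum over the support of $x$. The proofs are otherwise unchanged.

### 4.2 Using Coins Instead of Carries

Because Proposition 1 holds for every $x$, the reverse phase need not inspect the residual at all. It can be plain random sampling.

Let $K$ be a positive integer and $\beta=\sqrt{1-\alpha}$, so that $1/(1-\beta)=(1+\beta)/\alpha\le2/\alpha$. Start a branching process with $K$ particles at $t$. For each $u\in\mathcal N^{in}(v)$, a particle at $v$ has a child at $u$ with probability $\beta/d^{out}(u)$, all choices being independent. Let $z_i(u)$ count the particles of generation $i$ at $u$, and put

$$
x=\sum_{i\ge0}\beta^iz_i .
$$

**Theorem 4.** *With this $x$, and with walks independent of it, the estimator (4) satisfies*

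$$
\mathbb E\big(\widehat\pi_s(t)-\pi_s(t)\big)^2\le\frac{2\,\pi_s(t)}{\alpha KN}
$$

*for all $s,t$. For every $s$, its expected running time averaged over $t$ is $O((Kd+N)/\alpha)$.*

*Proof.* Given the earlier generations, $z_i$ has mean $\beta Wz_{i-1}$. Hence $\mathbb Ez_i=K\beta^iW^i\mathbf e_t$. Summed over all generations and all targets, the expected number of particles at a node $v$ is $K/(1-\beta)\le2K/\alpha$. In particular, the process dies out almost surely. Each particle at $v$ costs $O(1+d^{in}(v))$, including its contribution to (2). The time bound follows as in Theorem 2.

Substituting $x$ into (2) gives

$$
r=\sum_{i\ge1}\beta^i\,(\beta Wz_{i-1}-z_i).
$$

In each coordinate the summands are martingale differences, and hence orthogonal. Given the past, $z_i(u)$ is a sum of independent indicators, so its conditional variance is at most its conditional mean. Therefore

$$
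\mathbb E\,r(u)^2\le\sum_{i\ge1}\beta^{2i}\,\mathbb Ez_i(u)=K\sum_{i\ge1}\beta^i(1-\alpha)^i\,W^i(u,t).
$$

Iterating (1) shows that $(1-\alpha)^i\pi_s^TW^i\le\pi_s^T$ in every coordinate. Thus

$$
\sum_u\pi_s(u)\,\mathbb E\,r(u)^2\le K\pi_s(t)\sum_{i\ge1}\beta^i\le\frac{2K\pi_s(t)}{\alpha}.
$$

Given $x$, the estimator has mean $\pi_s(t)$ by Proposition 1, and variance at most $\sum_u\pi_s(u)r(u)^2/(K^2N)$. Taking the expectation over $x$ completes the proof. ∎

So $K$ reverse trees and $N$ forward walks obey the usual variance bound for $KN$ independent walks, up to a factor $2/\alpha$. By Chebyshev's inequality, the error reaches $c\max\{\pi_s(t),\delta\}$ with probability at most $2/(\alpha c^2KN\delta)$.

Suppose $\alpha$, $c$ and $p_{fail}$ are constants. If $d\delta\le1$, take $K=\lceil1/\sqrt{d\delta}\,\rceil$ and $N=\lceil C\sqrt{d/\delta}\,\rceil$ with $C=2/(\alpha c^2p_{fail})$. The average time is then $O(\sqrt{d/\delta})$. If $d\delta>1$, direct sampling with $O(1/\delta)$ walks already meets this bound. This second argument has a weaker dependence on $\alpha$ and $p_{fail}$ than Theorem 1.

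Theorem 4 is a directed counterpart of the collision counting that Goldreich and Ron [6] use on regular undirected graphs. Randomized reverse propagation, with thresholds, appears in [13, 3]. Combining forward and adjoint estimates in a single functional is known in particle transport as variational variance reduction [2]. We are not aware of an earlier statement of Theorem 4.
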